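# A Short Accuracy Proof for Joining Private Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can a classifier be learned from a join with a private count sketch? Cook, Shyani and Mishra (NeurIPS 2023) bound its excess error in their Theorem 6.4, using a chain of lemmas and several tail inequalities. This paper gives a short proof that needs only the mean and second moment of one bucket.

The published statement is false when the privacy parameter $\varepsilon$ tends to zero quickly, so it cannot be proved verbatim. We prove it for all parameters with one change: the rate in the exponent is capped by a term of order $\varepsilon^2$. A lower bound shows that this cap is necessary. The published bound follows whenever $\varepsilon$ is above an explicit threshold, and in particular for every constant $\varepsilon$, with no restriction on the datasets or the sketch size.

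## 1 Introduction

How much probability theory does it take to show that one can learn from a private join? The receiver's objective is a sum of bounded terms, one for each bucket of a sketch. If the buckets were independent, two moments of one term would be enough. We show that they can be treated as independent at a constant cost.

**The Repository Setting.** In the protocol of Cook, Shyani and Mishra [1], a sender publishes a noisy count sketch of its (identifier, label) pairs. A receiver holds (identifier, feature) pairs. It looks up every possible label of each of its identifiers in the sketch, and uses the answers as training weights. Theorem 6.4 of [1] says that the resulting classifier is nearly optimal on the true join.

**A necessary correction.** The last display in the proof of [1, Lemma D.3] substitutes a lower bound on a quantity $\beta$ where a lower bound on $\beta^2$ is needed. This affects the statement as well as the proof. For a perfect join and a large sketch, the theorem promises that about $1/\varepsilon$ rows suffice, whereas about $1/\varepsilon^2$ are required. Restoring the square gives a bound that is also weaker in the sketch size. Our proof avoids that second loss.

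**Contributions.** (1) **Proof.** We prove the corrected theorem (Thm. 5.2) from one concentration lemma, which rests on a Poisson comparison and a one-bucket calculation. The whole argument is in Appendix A and uses no result of [1]. (2) **Strength.** The correction is inactive above an explicit threshold on $\varepsilon$ (Cor. 5.3), and no receiver can avoid it (Prop. 5.4). (3) **Other queries.** The same lemma handles bounded real losses (Thm. 5.5). For completeness, Appendix D treats the separate linear-query theorem of [1], which also needs a correction.

## 2 Related Work

**Private Joins.** To our knowledge, the only earlier argument for the theorem is [1, Appendix D]. We keep its outline: the score is close to a fixed positive multiple of the true loss, and a union bound finishes the proof. We replace the proof of the first assertion.

**Count Sketches.** The sketch is due to Charikar, Chen and Farach-Colton [2]. Minton and Price [3] sharpened its analysis by showing that the noise in a bucket has substantial mass near zero, because its Fourier transform is nonnegative. Pagh and Thorup [4] analyze the private version. Our lower bound on $\beta$ is a discrete relative of the Minton–Price lemma, with a collision probability in place of the Fourier transform.

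**Poissonization.** Replacing bin loads by independent Poisson variables is standard [5, Chapter 5]. It is also known that this costs only a constant factor if a constant fraction of the bins is ignored. See Dümbgen, Samworth and Wellner [6, Theorem 3 and §3.2] and the references there. Lemma A.2 is a weaker form of their bound, which we reprove. The identity used in Lemma A.3 is the one behind the Chen–Stein method [7], and our exponential moment estimate is the usual one from Bernstein's inequality.

**Lower Bounds.** Prop. 5.4 follows the familiar method of bounding the information leaked per record by $O(\varepsilon^2)$, as in Duchi, Jordan and Wainwright [8].

## 3 Preliminaries

**Datasets.** The receiver holds $D_R\subseteq\mathcal U\times\mathcal X$ and the sender holds $D_S\subseteq\mathcal U\times\{1..k\}$. Identifiers are unique within each dataset. A *key* is an element of $\mathcal U\times\{1..k\}$. Put
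$$A=\mathrm{ids}(D_R)\times\{1..k\},\qquad J=A\cap D_S,\qquad m=|A|=k|D_R|,\qquad n=|J|\ge1 .$$
Thus $A$ is the set of keys that the receiver looks up, and $J$ corresponds to the join.

We regard a function $g$ on $\mathcal X\times\{1..k\}$ as the function $(\mathtt{id},y)\mapsto g(D_R[\mathtt{id}],y)$ on $A$. Its sum over the join is $L(g)=\sum_{u\in J}g(u)$.

**Private Count Sketches.** Each key $u$ independently receives a uniformly random *cell* $(h(u),s(u))\in\{1..b\}\times\{\pm1\}$. The sender publishes $h$, $s$ and
$$C_a=Z_a+\sum_{u\in D_S:\,h(u)=a}s(u),\qquad a=1,\dots,b .$$
The noise values are independent, with $\Pr[Z_a=z]\propto e^{-\varepsilon|z|}$ on the integers. Each is the difference of two independent, identically distributed geometric variables of variance $(2\sinh(\varepsilon/2))^{-2}\le\varepsilon^{-2}$.

**Scores.** Let $N_a$ be the number of $u\in A$ with $h(u)=a$. With the convention $1/0=0$, the *score* of $g$ is
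$$\Phi(g)=\sum_{a=1}^bX_a,\qquad X_a=\frac{\operatorname{sgn}(C_a)}{N_a}\sum_{u\in A:\,h(u)=a}s(u)g(u).$$
The receiver [1, Algorithm 3] returns a loss function of minimum score. Ties may be broken arbitrarily. Both $L$ and $\Phi$ are linear in $g$.

**Standard facts.** Besides the inequalities of Markov, Chebyshev and Cauchy–Schwarz, the main proof uses two facts.

- *Sauer–Shelah* [9]: a class of VC dimension $d$ has at most $(t+1)^d$ restrictions to $t$ points.
- *Stirling:* $\sqrt{2\pi t}\,(t/e)^t\le t!\le e\sqrt t\,(t/e)^t$ for integers $t\ge1$.

## 4 Method Overview

**Bounded differences.** The original argument conditions on bucket loads, controls them by a Chernoff bound, and estimates a clipped random walk using parity and a rearrangement inequality. It then applies Hoeffding's inequality to the noise and McDiarmid's inequality to the hash values. The last step charges a constant for every key, although keys in crowded buckets have little influence.

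**Solution: Poisson buckets.** We study a bucket containing a Poisson number of copies of each key with each sign. This one change has three effects.

- Different buckets become independent, so a single exponential moment handles both the noise and the hashing.
- The mean of a bucket is found by inserting one extra copy of a key.
- The positive and negative parts of a counter become independent and identically distributed. By Cauchy–Schwarz they tie reasonably often, and when they tie, the inserted key determines the sign.

## 5 Optimization

### 5.1 Analysis

The following parameters are those of [1]:
$$\phi=\frac{|D_R|}{n},\quad\psi=\frac{|D_S|}{n}-1,\quad W_R=\min\Big\{1,\frac b{5m}\Big\},\quad W_S=\min\Big\{\frac14,\ \varepsilon,\ \frac1{14}\sqrt{\frac b{|D_S|}}\Big\}.$$

**Definition 5.1.** The *published rate* and the *capped rate* are
$$r_0=\frac{W_RW_S}{k\phi+\psi},\qquad r=\min\Big\{r_0,\ \frac{\varepsilon^2}{k\phi}\Big\}.$$

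For classification take $k=2$ and rename the labels $0$ and $1$. A classifier $f:\mathcal X\to\{0,1\}$ has loss function $e_f(x,y)=|f(x)-y|$ and makes $L_f=L(e_f)$ mistakes on the join.

**Theorem 5.2.** *Fix any $D_R,D_S,b,\varepsilon$ and a class $\mathcal F$ of VC dimension $d$. Let $f_{\rm opt}\in\mathcal F$ minimize $L_f$, and let $\hat f\in\mathcal F$ minimize $\Phi(e_f)$. For every $\mu>0$,*
$$\Pr\Big[\frac{L_{\hat f}-L_{f_{\rm opt}}}n>\mu\Big]\le(n^d+2)\exp\big(-\Omega(\mu^2nr)\big),$$
*where the hidden constant is absolute.*

The proof is in Appendix A. Theorem 6.4 of [1] is this statement with $r_0$ in place of $r$. There, $2\phi+\psi$ is written $\phi+\psi$, which changes only the constant. The prefactor $n^d+2$ is abbreviated there to a term of order $d\log n$ in the exponent (see the last display of [1, §D.2]).

To compare the two rates, define
$$\varepsilon_*=\frac{W_R\,k\phi}{k\phi+\psi}=\frac{\min\{m,\,b/5\}}{m+|D_S|-n}\ \le\ \min\Big\{1,\frac b{|D_S|}\Big\}.\tag{1}$$
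Then $k\phi\,r_0=\varepsilon_*W_S$. Since $\varepsilon^2\ge\varepsilon W_S$, we have $r\ge\min\{1,\varepsilon/\varepsilon_*\}\,r_0$, which gives the following.

**Corollary 5.3.** *If $\varepsilon=\Omega(\varepsilon_*)$, and in particular if $\varepsilon=\Omega(1)$, then the published bound holds:*
$$\Pr\Big[\frac{L_{\hat f}-L_{f_{\rm opt}}}n>\mu\Big]\le(n^d+2)\exp\Big(-\Omega\Big(\frac{W_RW_S}{\phi+\psi}\,\mu^2n\Big)\Big).$$

With the square restored, the argument of [1] has rate $(W_RW_S)^2/(k\phi+\psi)$. This never exceeds $r$, and for small sketches it does not give Cor. 5.3.

For a perfect join ($|D_R|=|D_S|=n$) with $b=\Omega(n)$, we have $r=\Omega(\min\{1,\varepsilon^2\})$. This is the corrected form of [1, Corollary 6.5].

### 5.2 The cap is necessary

**Proposition 5.4.** *Let $\mathcal F$ consist of the two constant classifiers. Fix positive integers $n,\phi,b$, a sender size $|D_S|\ge n$, and $\varepsilon\le\frac12$. For every rule that selects $\hat f$ from $(D_R,h,s,C)$, there are datasets with these parameters such that*
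$$\Pr[L_{\hat f}-L_{f_{\rm opt}}=n]\ge\tfrac12-3\varepsilon\sqrt{n/\phi}.$$

The proof is in Appendix B. Whatever the sketch size, nothing can be learned until $n\varepsilon^2/\phi=\Omega(1)$.

For a counterexample to the published statement, take a perfect join with $b=20n$, $\varepsilon=n^{-2/3}$ and $\mu=\frac12$. Then $d=1$ and, for large $n$, $nr_0=n^{1/3}/2$. The bounds in Theorem 6.4, Corollary 6.5 and Theorem D.2 of [1] all tend to zero, but the failure probability is at least $\frac12-3n^{-1/6}$.

### 5.3 Real-valued losses

**Theorem 5.5.** *Let $k$ be arbitrary and let $\mathcal F$ be a class of functions $A\to[-M,M]$. Let $f_{\rm opt}$ and $\hat f$ minimize $L$ and $\Phi$ over $\mathcal F$, respectively. Given $\mu>0$, let $V\subseteq\mathcal F$ be a finite $\ell_\infty$ cover of $\mathcal F$ of radius $\eta=\mu W_RW_S/(72k\phi)$. Then*
$$\Pr[L(\hat f)-L(f_{\rm opt})>\mu n]\le(|V|+1)\exp\big(-\Omega(\mu^2nr/M^2)\big).$$

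The proof is in Appendix C. Apart from the cap, this differs from [1, Theorem D.2] in that the cover is taken on $A$ and not just on the join. The original proof needs this too, since its inequality (7) sums over all of $A$.

**Future Work.** Like the original theorem, our result assumes fully random hashing. We do not know how little independence suffices for the same rate.

# Appendices

## A Optimization: Proof of Theorem 5.2

The theorem reduces to a bound for one function.

**Lemma A.1.** *There are an absolute constant $c\in(0,1)$ and a number $\beta=\beta(D_R,D_S,k,b,\varepsilon)\ge W_RW_S/36$ such that, for all $g:A\to[-1,1]$ and $0<\mu\le1$,*
$$\Pr[\beta L(g)-\Phi(g)\ge\beta\mu n]\le5^5e^{-c\mu^2nr}.$$

*Proof of Thm. 5.2 from Lemma A.1.* Let $p$ be the failure probability. We may assume $\mu\le1$. We may also assume $|D_R|<n^2$, since otherwise $nr\le n/\phi\le1$ and the bound is trivial. By Sauer–Shelah, there are then at most $n^{2d}$ distinct functions $g=e_f-e_{f_{\rm opt}}$ on $A$.

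If the receiver fails, one of these has $L(g)>\mu n$ and $\Phi(g)\le0$. Hence
$$p\le5^5n^{2d}e^{-c\mu^2nr}\le(n^d+2)^{10}e^{-c\mu^2nr},$$
and the theorem follows from $p\le p^{1/10}$. ∎

### A.1 Poisson comparison

**Lemma A.2** (cf. [6])**.** *Throw $t$ balls independently and uniformly into cells, and observe the counts in a fixed set of at most two thirds of the cells. Every outcome is at most $5$ times as likely as it is for independent Poisson counts with the same means.*

*Proof.* Assume $t\ge1$ and write $\pi_x(j)=e^{-x}x^j/j!$. The true counts are distributed as independent Poisson counts conditioned on their total being $t$. So for a possible outcome, the ratio of the two probabilities is $\pi_x(j)/\pi_t(t)$. Here $x\ge t/3$ is the total mean of the unobserved cells, and $j$ is the number of balls left for them.

Stirling gives $\pi_t(t)\ge1/(e\sqrt t)$. Also $\pi_x(j)\le1/\sqrt x$. This is trivial if $x<1$, and otherwise $\pi_x(j)\le\pi_x(i)\le\pi_i(i)\le1/\sqrt{2i}$ for $i=\lfloor x\rfloor\ge x/2$. The ratio is therefore at most $e\sqrt3<5$. ∎

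### A.2 Evaluating one bucket

A *Poisson bucket* holds $P_u^+$ positive and $P_u^-$ negative copies of each key $u\in A\cup D_S$. These counts are independent Poisson variables of mean $1/(2b)$. The bucket also has independent noise $G^+-G^-$, where $G^\pm$ are the geometric variables of §3. Put
$$T^\pm=G^\pm+\sum_{u\in D_S}P_u^\pm,\qquad N^\pm=\sum_{u\in A}P_u^\pm,\qquad T=T^+-T^-,\qquad N=N^++N^- .$$
Thus $T$ is the counter, and the load $N$ is Poisson with mean $\rho=m/b$. The bucket's contribution to the score is
$$X=\frac{\operatorname{sgn}T}{N}\sum_{u\in A}g(u)(P_u^+-P_u^-)\in[-1,1].$$

**Lemma A.3.** *There is $\beta\ge W_RW_S/36$, not depending on $g$, such that $b\,\mathbf E X=\beta L(g)$. Moreover, $b\,\mathbf EX^2\le50\,mW_R^2$.*

*Proof.* **Mean.** A Poisson variable $P$ of mean $\nu$ satisfies $\mathbf E[PF(P)]=\nu\,\mathbf E F(P+1)$, because $j\pi_\nu(j)=\nu\pi_\nu(j-1)$. Apply this to each $P_u^\pm$ in the formula for $X$. An extra copy of $u\in A$ raises $N$ by one. It changes $T$ by its sign if $u\in J$, and otherwise leaves $T$ unchanged. So the two terms for each $u\notin J$ cancel, and $b\,\mathbf EX=\beta L(g)$ with
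$$\beta=\mathbf E\,\frac{\operatorname{sgn}(T+1)-\operatorname{sgn}(T-1)}{2(N+1)}\ \ge\ \mathbf E\,\frac{\mathbf 1\{T=0\}}{N+1}.$$

**Size of $\beta$.** The pairs $(T^+,N^+)$ and $(T^-,N^-)$ are independent and identically distributed. Let $\sigma^2=\operatorname{Var}T^+\le\varepsilon^{-2}+|D_S|/(2b)$. By Chebyshev and Markov, each of the events $|T^+-\mathbf ET^+|\le2\sigma$ and $N^+\le2\rho$ has probability at least $\frac34$. So the numbers $q_j=\Pr[T^+=j,\ N^+\le2\rho]$ sum to at least $\frac12$ over a set of at most $4\sigma+1$ integers. By Cauchy–Schwarz,
$$\beta\ge\frac{\sum_jq_j^2}{4\rho+1}\ge\frac1{4(4\sigma+1)(4\rho+1)} .$$
Since $1/W_R=\max\{1,5\rho\}$, we have $4\rho+1\le9/(5W_R)$. Since $\sigma^2\le(1+\frac1{392})W_S^{-2}$ and $W_S\le\frac14$, we have $4\sigma+1\le5/W_S$. Hence $\beta\ge W_RW_S/36$.

**Second moment.** Given the totals $P_u^++P_u^-$, the $N$ copies have independent fair signs. The sum in $X$ then has second moment at most $N$. Therefore
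$$\mathbf EX^2\le\mathbf E\,\frac{\mathbf 1\{N\ge1\}}N\le\min\Big\{\mathbf EN,\ \mathbf E\frac2{N+1}\Big\}\le\min\Big\{\rho,\frac2\rho\Big\}\le50\rho W_R^2 .\qquad∎$$

### A.3 Proof of Lemma A.1

Take $\beta$ from Lemma A.3. If $b=1$, then $nr\le nW_R\le1$ and there is nothing to prove. For $b\ge2$ and $0\le\lambda\le\frac12$, we claim that
$$\mathbf E\,e^{\lambda(\beta L(g)-\Phi(g))}\le5^5\exp(100\lambda^2mW_R^2).\tag{2}$$

The left side is convex in $g\in[-1,1]^A$, so we may assume that $g$ takes only the values $\pm1$. The keys then fall into five types: $J$ and $A\setminus J$, each split by the value of $g$, and $D_S\setminus A$. The term $X_a$ is a function of $Z_a$ and the number of keys of each type in the two cells $(a,\pm1)$. If these numbers are replaced by independent Poisson variables with the same means, the $X_a$ become independent copies of $X$.

Split the buckets into two sets, each of size at most $2b/3$. For either set $B$, apply Lemma A.2 to each of the five independently hashed types:
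$$\mathbf E\exp\Big(2\lambda\sum_{a\in B}(\mathbf EX-X_a)\Big)\le5^5\Big(\mathbf E\,e^{2\lambda(\mathbf EX-X)}\Big)^{|B|}\le5^5\exp\big(4\lambda^2|B|\,\mathbf EX^2\big).$$
The last step uses $e^z\le1+z+z^2$ for $z=-2\lambda X\in[-1,1]$. Combining the two sets by Cauchy–Schwarz, and using Lemma A.3, gives (2).

By (2) and Markov's inequality, the probability in Lemma A.1 is at most
$$5^5\exp\big(-\lambda W_RW_S\,\mu n/36+100\lambda^2mW_R^2\big).\tag{3}$$

To choose $\lambda$, first note that $k\phi\,r\le14W_S^2$. If $W_S=\varepsilon$, this follows from the cap. Otherwise $14W_S\ge\min\{1,b/|D_S|\}\ge\varepsilon_*$ by (1), and $k\phi\,r\le\varepsilon_*W_S$.

Now put $\lambda=\theta\mu r/(W_RW_S)$ with $\theta=10^{-5}$. Then $\lambda\le\frac12$, because $r\le W_RW_S$. Since $m=k\phi n$, the exponent in (3) is at most
$$-(\theta/36-1400\,\theta^2)\,\mu^2nr\le-10^{-7}\mu^2nr .\qquad∎$$

This completes the proof of Thm. 5.2.

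## B Lower Bound: Proof of Proposition 5.4

Divide the receiver's identifiers into $n$ blocks of size $\phi$. For $y\in\{0,1\}$, form $D_S$ by choosing one identifier uniformly from each block and giving it the label $y$. Pad $D_S$ to the required size with fixed rows whose identifiers are outside $D_R$. A receiver that guesses $y$ incorrectly has excess error $n$.

Condition on the hash values outside $A$, and subtract the now known contribution of the padding. Then $C=Z+\sum_iV_i$, where $V_i$ is the signed basis vector of the key chosen in block $i$. Let $H_i$ be the hash values of all keys in block $i$, let $H=(H_1,\dots,H_n)$, and let $\mathsf P_y$ be the law of $(H,C)$.

The marginals of $\mathsf P_y$ do not depend on $y$. Call their product $\mathsf Q$. The blocks are independent, so the chain rule and data processing give
$$\mathrm{KL}(\mathsf P_y\,\|\,\mathsf Q)=I(H;C)=\sum_iI(H_i;\,C,H_{<i})\le\sum_iI(H_i;\,Z+V_i).$$

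Let $p_v$ be the mass function of $Z+v$, and let $\bar p$ be its average over the $2b$ signed basis vectors $v$. Any two such vectors are within $\ell_1$ distance $2$, so $|p_v/\bar p-1|\le e^{2\varepsilon}-1\le4\varepsilon$ pointwise.

The conditional mass function of $Z+V_i$ given $H_i$ is $\frac1\phi\sum_{j=1}^\phi p_{v_j}$, where the vectors $v_j$ are determined by $H_i$ and are independent and uniform. Since $\mathrm{KL}\le\chi^2$,
$$I(H_i;\,Z+V_i)\le\sum_z\bar p(z)\operatorname{Var}\Big[\frac1\phi\sum_j\frac{p_{v_j}(z)}{\bar p(z)}\Big]\le\frac{16\varepsilon^2}\phi .$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the triangle inequality now give $\mathrm{TV}(\mathsf P_0,\mathsf P_1)\le6\varepsilon\sqrt{n/\phi}$. For uniform $y$, every rule therefore errs with probability at least $\frac12-3\varepsilon\sqrt{n/\phi}$. Remove the conditioning. Since $D_S$ was drawn independently of the hashes and the noise, some fixed $D_S$ has at least this error probability. ∎

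## C Real-Valued Losses: Proof of Theorem 5.5

We may assume $\mu\le2M$. Suppose the receiver fails, and let $v\in V$ be within $\eta$ of $\hat f$. Every key has weight at most $1$ in absolute value in $\Phi$, so
$$|\Phi(v)-\Phi(\hat f)|\le\eta m\le\beta\mu n/2,\qquad|L(v)-L(\hat f)|\le\eta n\le\mu n/4 .$$
It follows that $\beta L(v-f_{\rm opt})-\Phi(v-f_{\rm opt})\ge\beta\mu n/4$.

Apply Lemma A.1 to $g=(v-f_{\rm opt})/(2M)$ with accuracy $\mu/(8M)$, and take a union bound over $V$. The resulting prefactor is $5^5|V|\le(|V|+1)^{13}$. Taking a thirteenth root, as in the proof of Thm. 5.2, gives the stated form. ∎

## D Linear Queries

Theorem 5.1 of [1] concerns the estimate $\hat\ell=\sum_{u\in A}f(u)s(u)C_{h(u)}$, where $|f|\le M$ and the cells $(h(u),s(u))$ are uniform and 4-wise independent.

**Proposition D.1.** *For every $\mu>0$,*
$$\Pr[|\hat\ell-L(f)|>\mu n]\le\frac{M^2|D_R|(k+1)}{\mu^2n^2}\Big(\frac{2e^{-\varepsilon}}{(1-e^{-\varepsilon})^2}+\frac{|D_S|}b\Big).$$

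*Proof.* Expanding the counters gives
$$\hat\ell-L(f)=\sum_{u\in A}f(u)s(u)Z_{h(u)}+\sum_{u\in A,\ v\in D_S,\ u\ne v}f(u)s(u)s(v)\mathbf 1\{h(u)=h(v)\}.$$
The random signs make the terms orthogonal, except for the pairs $(u,v)$ and $(v,u)$ with $u,v\in J$. The second moment is thus at most $M^2\big(m\operatorname{Var}Z_1+(m|D_S|+n^2)/b\big)$. Use $n^2\le|D_R||D_S|$ and Chebyshev's inequality. ∎

The published statement has $b^2$ in place of $b$, and is false in that form. Take $k=2$, a perfect join of two rows both labelled $1$, $f(x,y)=\mathbf 1\{y=1\}$ and $\mu=\frac12$. As $\varepsilon\to\infty$, the failure probability tends to the collision probability $1/b$. The published bound tends to $12/b^2$, which is smaller when $b>12$.
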